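# Stress constrained design on finite element meshes within a polylogarithmic factor of the global minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum weight design of a variable thickness sheet discretized by $n$ finite elements. The constraints are von Mises stress bounds at every point for any number of load cases, a uniform displacement bound, lower (but no upper) thickness bounds, and a semidefinite constraint on the fundamental frequency. We give an algorithm for this nonconvex problem that takes the solution of a linear semidefinite program, the plastic design problem, and reinforces it in $O(n\log n)$ iterations. On shape regular meshes of a fixed Lipschitz polygon, with smallest element diameter $h$, the result is feasible and its weight is $O(\log^{3/2}(1/h))$ times the global minimum. The constants do not depend on the loads or on their number. They do depend on the displacement bound and on a growth factor of the frequency constraint, which is mesh independent under uniform strict feasibility. For solids whose stiffness is linear in the design and whose stress criterion is a Euclidean norm, the exponent is $7/4$. We also prove that, on uniform meshes with $O(n)$ load cases, the elastic minimum can exceed the plastic one by a factor of order $\log n$.

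## 1 Introduction

The subject of this paper is the structural optimization problem

$$
\begin{aligned}
\min_x\ \ &W(x)\\
\text{s.t. }\ &x>0,\quad x\ge x^-,\\
&\sigma(\varepsilon(u_l))\le 1\ \text{ and }\ |u_l|\le \bar u\ \text{ in } D,\qquad u_l=K(x)^{-1}f_l,\quad l=1,\dots,k,\\
&K(x)-\lambda\,(M(x)+M_0)\succeq 0 .
\end{aligned}\tag{1}
$$

Here $x$ gives the thickness of each of the $n$ elements of a mesh of $D\subset\mathbb R^d$, and $W$, $K$ and $M$ are the weight, the stiffness matrix and the mass matrix. The loads $f_l$ are given, $\varepsilon$ is the strain and $\sigma$ is the equivalent stress. The remaining data are $x^-\ge0$, $\bar u\in(0,\infty]$, $\lambda\ge0$ and a nonstructural mass matrix $M_0\succeq0$. We write $W^*$ for the infimum.

For $d=2$ this is the sheet model of Roche, Herskovits, Bazán and Zúñiga [10]. They treat it by a feasible direction interior point method whose linear algebra exploits the finite element matrices. Their theory concerns stationary points. Since (1) is nonconvex, it leaves open how heavy the computed structure may be in comparison with the lightest one.

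We show that the finite element structure also yields a global guarantee. Dropping elastic compatibility and the displacement bound from (1) gives a linear semidefinite program, the plastic design problem, with value $W_{\rm pl}\le W^*$. Our algorithm turns any feasible point $p$ of that program into a feasible point $\hat x$ of (1) with

$$
W(\hat x)\le C\,(1+1/\bar u)\,(\gamma J)^{1+d/4}\,W(p).\tag{2}
$$

Here $J\le1+\log_2(1/h)$, where $h$ is the smallest element diameter. The number $\gamma$ is the weight needed to place a unit of material anywhere without spoiling the frequency constraint. It equals 1 when $\lambda=0$, and it is bounded independently of the mesh under uniform strict feasibility. The mesh must be shape regular, but may be unstructured and graded. The criterion $\sigma$ must be a Euclidean norm, as the von Mises criterion is in plane stress. The constant $C$ does not depend on $k$, the loads, $x^-$ or $M_0$, and the ratio between thicknesses is not restricted.

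We then show that some logarithmic factor in (2) is necessary: on uniform meshes with $O(n)$ loads, $W^*/W_{\rm pl}$ can be at least $c\log n$.

For a truss with one load, plastic and elastic design coincide [5]. With several loads the link with convex problems is lost in general [8]. The classical compliance criterion [3] controls the sum of the squared stresses over the load cases instead of their maximum, and so gives only a factor of order $\sqrt k$. The usual methods for stress constraints [4, 6] are local. Frequency constraints have a well known semidefinite formulation [1]. For frames they have been treated globally by moment hierarchies [14], whose size grows rapidly with the relaxation order. We know of no earlier polynomial method for (1) with a polylogarithmic guarantee, even without frequency and displacement constraints.

The closest mathematical results concern electrical networks. They are the localization theorem of Schild, Rao and Srivastava [12], its sharpening by Gurel-Gurevich, Nachmias and Sachdeva (see [17, Lemma 3]), and its use for oblivious routing [17]. These rest on positivity properties of graph Laplacians that elasticity lacks. Our proof adapts three other ideas: the construction of weights by Rubio de Francia [11], the local splitting of elliptic solutions in [2, 7], and Wynn's iteration for D-optimal designs [16].

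Section 2 fixes the notation and proves two Poincaré inequalities. Section 3 states the algorithm and Section 4 proves (2). Section 5 bounds $\gamma$ and discusses the cost. Section 6 treats load combinations and trusses. Section 7 considers the L-shaped sheet and proves the lower bound. Section 8 contains the conclusions.

## 2 Basic concepts

### 2.1 Notation

**Assumption 1.** $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz polytope. The mesh is conforming and shape regular. Its elements are closed simplices or parallelotopes of diameter at most 1. The space $V$ consists of the continuous vector fields that are linear, respectively multilinear, on each element and vanish on $\Gamma$. The set $\Gamma\subset\partial D$ is fixed and is a nonempty union of element facets.

**Assumption 2.** On each element, $\tau\cdot\tau'$ is the elastic energy inner product of symmetric tensors, $|\tau|$ is its norm, and $\sigma$ is a Euclidean norm. Both norms are equivalent to the Frobenius norm, uniformly over the elements.

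These assumptions hold throughout. The letters $c$ and $C$ denote positive constants that depend only on $D$, $\Gamma$, the shape regularity and the bounds in Assumption 2. Units are chosen so that the density and the admissible stress equal 1.

We identify $V$ with $\mathbb R^q$ through the nodal values and write $\mathcal I$ for nodal interpolation. The volume of a set $G$ is $|G|$, and $\langle\cdot\rangle_G$ is the average over $G$.

A *design* is a nonnegative function that is constant on each element. We put $x(G)=\int_{G\cap D}x$ and $a_e=1_e/|e|$, so that $x=\sum_e x(e)a_e$. Then

$$
W(x)=x(D),\qquad v^\top K(x)v=\int_D x\,|\varepsilon(v)|^2,\qquad v^\top M(x)v=\int_D x\,|v|^2 .
$$

For $d=3$, $x$ is read as a density. When $x$ is fixed, we write $E(v;G)=\int_{G\cap D}x|\varepsilon(v)|^2$.

Any two elements satisfy

$$
\operatorname{diam}e\le C\,(\operatorname{diam}e'+\operatorname{dist}(e,e')).\tag{3}
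$$

For elements that touch, this is a standard consequence of shape regularity. Otherwise, take the scalar finite element function equal to 1 at the vertices of $e$ and to 0 at the other nodes. It is $C/\operatorname{diam}e$-Lipschitz on $D$, equals 1 on $e$ and vanishes on $e'$, which gives (3).

We use the Korn–Poincaré inequalities in $L^1$; see [9] and [13, Ch. II]. If $G$ is a bounded connected Lipschitz domain and $v$ is a Lipschitz field, there is an infinitesimal rigid motion $\rho$ with

$$
\int_G|v-\rho|\le C_G\operatorname{diam}(G)\int_G|\varepsilon(v)|.\tag{4}
$$

The constant $C_G$ can be taken invariant under translations and dilations. If $G$ is star shaped with respect to a ball, its dependence on $G$ is only through the ratio of $\operatorname{diam}G$ to the radius of that ball. Moreover,

$$
\int_D|v|\le C\int_D|\varepsilon(v)|,\qquad v\in V.\tag{5}
$$

### 2.2 Definitions

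Let $\Sigma$ be the space of symmetric tensor fields that are constant on each simplex and multilinear on each parallelotope. It contains $\varepsilon(v)$ for every $v\in V$.

**Definition 1.** A *plastic design* is a design $p\ge x^-$ such that $K(p)-\lambda(M(p)+M_0)\succeq0$ and there exist $s_1,\dots,s_k\in\Sigma$ with

$$
\int_D s_l\cdot\varepsilon(v)=f_l^\top v\quad(v\in V),\qquad \sigma(s_l)\le p\ \text{ in }D.\tag{6}
$$

The least weight of a plastic design is $W_{\rm pl}$.

The inequality in (6) need only be imposed at the vertices of each element, so this is a linear semidefinite program. Every feasible point of (1) is a plastic design, with $s_l=x\,\varepsilon(u_l)$. Hence $W_{\rm pl}\le W^*$.

For an element $e$, let $j(e)$ be the largest integer $j$ with $\operatorname{diam}e\le2^{-j}$. Put $J=1+\max_e j(e)$.

**Definition 2.** For $0\le j\le j(e)$, let $S_j(e)$ be the half open dyadic cube of side $2^{-j}$ that contains the barycenter of $e$. These cubes are the *cells*, and $j$ is the *level*. A cell $S$ has side $r_S$ and center $c_S$. The closed concentric cube of side $t\,r_S$ is denoted by $tS$.

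Put $B_S=\overline D\cap3S$. This set contains every element $e$ with $S_j(e)=S$, and it contains a ball of radius $c\,r_S$. The sets $B_{S_j(e)}$ decrease as $j$ increases.

Since $D$ is Lipschitz, there is a constant $b\ge4$ such that every $B_S$ lies in the closure of a domain $G\subset D\cap bS$ with $C_G\le C$. For small cells, take a cube or the part of a box lying below a boundary graph. For the finitely many remaining levels, take $G=D$.

Let $S^+$ be the union of the elements that meet $4S$, and $S^*$ the union of those that meet $bS$. By (3) there is a constant $b_1\ge b$ with

$$
B_S\subset S^+\subset S^*\subset b_1S .
$$

We put $S^\sharp=3b_1S$. At each level, the sets of each of these kinds have bounded overlap.

Let $\rho_Sv$ be the $L^2(B_S)$ projection of $v$ on the rigid motions. Equivalence of norms on rigid motions and (4) give

$$
\max_{B_S}|\rho_Sv|\le C\langle|v|\rangle_{B_S},\qquad
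\langle|v-\rho_Sv|\rangle_{B_S}\le C\,r_S\langle|\varepsilon(v)|\rangle_{S^*}.\tag{7}
$$

**Definition 3.** A design $x$ is *$A$-regular* if $\langle x\rangle_{B_S}\le A\min_{S^*}x$ for every cell $S$. The minimum is taken over the elements of $S^*$.

This is a discrete form of Muckenhoupt's $A_1$ condition.

**Definition 4.** Let $\theta=2^{-\nu}$ with $\nu\ge1$ an integer, and let $Q$ be a cell of level $j$. The *test loads* of $Q$ are the following linear functionals of $v\in V$, taken for all elements $e\subset Q^+$:

- the coordinates of $\rho_{S_{j+\nu}(e)}v$, if $j(e)\ge j+\nu$;
- the nodal values of $v$ on $e$, if $j(e)<j+\nu$.

We denote by $F_Q$ a matrix whose $m_Q$ columns form a basis of their span.

Both the cells of side $\theta r_Q$ that occur here and the elements of $Q^+$ with diameter above $\theta r_Q$ number at most $C\theta^{-d}$. Therefore

$$
m_Q\le C\theta^{-d}.\tag{8}
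$$

### 2.3 Some auxiliary results

**Lemma 1.** For $v\in V$, an element $e$ and $0\le j\le j(e)$,

$$
\max_e|v-\rho_{S_j(e)}v|^2\le C\,2^{-j}\sum_{i=j}^{j(e)}2^{-i}\,\langle|\varepsilon(v)|^2\rangle_{S_i(e)^*}.
$$

*Proof.* Write $B_i$ and $\rho_i$ for $B_{S_i(e)}$ and $\rho_{S_i(e)}v$, and put $\beta_i=\langle|v-\rho_i|\rangle_{B_i}$. The sets $B_{i+1}\subset B_i$ have comparable volumes, so

$$
\max_e|\rho_{i+1}-\rho_i|\le C\langle|\rho_{i+1}-\rho_i|\rangle_{B_{i+1}}\le C(\beta_i+\beta_{i+1}).
$$

For $i=j(e)$ we have $|e|\ge c|B_i|$, and $v-\rho_i$ is a polynomial of bounded degree on $e$. Thus $\max_e|v-\rho_i|\le C\beta_i$. Adding these bounds and using (7),

$$
\max_e|v-\rho_j|\le C\sum_{i=j}^{j(e)}2^{-i}\langle|\varepsilon(v)|\rangle_{S_i(e)^*}.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 2.** If $x$ is $A$-regular, $v\in V$ and $F_Q^\top v=0$, then

$$
\sum_{e\subset Q^+}x(e)\max_e|v|^2\le C\,A\,\theta^2r_Q^2\,E(v;Q^\sharp).
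$$

*Proof.* Let $j$ be the level of $Q$ and let $e\subset Q^+$. If $j(e)<j+\nu$, then $v=0$ on $e$. Otherwise $\rho_{S_{j+\nu}(e)}v=0$, and we apply Lemma 1 at level $j+\nu$. The left side is then at most

$$
C\,\theta r_Q\sum_{i\ge j+\nu}2^{-i}\sum_{S}x(B_S)\,\langle|\varepsilon(v)|^2\rangle_{S^*},
$$

where $S$ runs over the distinct cells $S_i(e)$ with $e\subset Q^+$. By regularity, each term of the inner sum is at most $A\,E(v;S^*)$. These sets $S^*$ lie in $Q^\sharp$ and have bounded overlap. The inner sum is therefore at most $CA\,E(v;Q^\sharp)$. Finally, $\sum_{i\ge j+\nu}2^{-i}=2\theta r_Q$. ∎

## 3 A reinforcement algorithm that preserves the finite element structure

### 3.1 Basic ideas

Added material brings mass as well as stiffness, so it can lower the fundamental frequency. The next assumption measures the cost of compensating for this.

**Assumption 3.** A number $\gamma\ge1$ and designs $z_e$, one for each element, are given such that

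$$
z_e\ge a_e,\qquad K(z_e)\succeq\lambda M(z_e),\qquad W(z_e)\le\gamma .
$$

For $\lambda=0$ we take $z_e=a_e$ and $\gamma=1$. The general case is treated in Section 5.1.

Let $g^\top u$ be one component of the strain of $u$ at a point, and put $v=K(x)^{-1}g$. By symmetry of $K(x)$ and (6),

$$
|g^\top u_l|=|f_l^\top v|\le C\int_D p\,|\varepsilon(v)| .
$$

The right side does not involve $l$. We therefore seek a design $x\ge p$ that makes it small for every $g$.

Away from the chosen point, $v$ is in equilibrium with no load. We shall show that, for a regular design, its energy near a cell $Q$ is controlled by the responses to the few test loads $F_Q$. The algorithm keeps the design regular and adds material where those responses are largest.

To obtain regularity, define the linear operators

$$
Zy=\sum_e y(e)\,z_e,\qquad Ty=\frac1A\sum_S\langle y\rangle_{B_S}1_{S^*},\qquad H=\sum_{i\ge0}(ZT)^iZ .
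$$

From now on, $A$ is the smallest number such that $W(Ty)\le W(y)/(2\gamma)$ for all designs $y$. There are $J$ levels, the sets $B_S$ have bounded overlap at each level and cover $D$ at level 0, and $1\le|S^*|/|B_S|\le C$. Hence

$$
1\le A\le C\gamma J.\tag{9}
$$

**Lemma 3.** For every design $y$, the design $Hy$ is $A$-regular and

$$
Hy\ge y,\qquad K(Hy)\succeq\lambda M(Hy),\qquad W(Hy)\le2\gamma W(y).
$$

*Proof.* The operator $Z$ multiplies weights by at most $\gamma$, and $ZT$ by at most $1/2$. This gives convergence of the series and the weight bound. Also $Hy=Z(y+THy)$. Thus $Hy$ is a nonnegative combination of the $z_e$, which gives the matrix inequality. The same identity gives $Hy\ge y+THy$, and $Hy\ge THy$ implies $A$-regularity. ∎

Let $p$ be a design with $P=W(p)>0$. We give each cell a priority, which is a smoothed measure of the material of $p$ near it:

$$
\omega_Q=\sum_S p(B_S)\left(\frac{4\,r_Qr_S}{(r_Q+r_S+|c_Q-c_S|)^2}\right)^{d+1}.
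$$

**Lemma 4.** We have $\omega_Q\ge p(B_Q)$ and $\sum_Q\omega_Q\le CJP$. If $r_Q/r_{Q'}$, $r_{Q'}/r_Q$ and $|c_Q-c_{Q'}|/r_Q$ are bounded by a constant, then $\omega_Q\le C\omega_{Q'}$.

*Proof.* The term $S=Q$ gives the first claim, and the last claim holds term by term. Now fix $S$. The coefficients of $p(B_S)$, summed over the cubes $Q$ of side $r$, total at most

$$
C\,\frac{(r\,r_S)^{d+1}}{(r+r_S)^{2d+2}}\Big(\frac{r+r_S}{r}\Big)^d\le C\min\{r/r_S,\ r_S/r\}.
$$

This is summable over dyadic $r$. Since $\sum_Sp(B_S)\le3^dJP$, the second claim follows. ∎

For $x>0$ and $K=K(x)$, put

$$
R_Q=K^{-1}F_Q\,(F_Q^\top K^{-1}F_Q)^{-1}F_Q^\top K^{-1},\qquad
\mu_e(x)=\sum_Q\omega_Q\operatorname{tr}\big(K(a_e)R_Q\big),
$$

$$
\Psi(x)=\sum_Q\omega_Q\log\det(F_Q^\top K^{-1}F_Q),\qquad N=\sum_Q\omega_Q\,m_Q .
$$

Cells with $m_Q=0$ contribute zero. The number $\mu_e$ is the rate at which the potential $\Psi$ decreases when material is added to $e$. Note that $\Psi(tx)=\Psi(x)-N\log t$.

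### 3.2 The algorithm

**Parameters.** Put $L=1+2\gamma n$. Let $\theta$ be the largest power of $1/2$ with $\theta^2A\le c_0$. The constant $c_0\in(0,1/4]$ is fixed in the proof of Theorem 1.

**Initial data.** A design $p$ with $P=W(p)>0$, and the designs $z_e$.

**Step 1. Regularization.**

(i) Compute $H$, the priorities $\omega_Q$ and the matrices $F_Q$.

(ii) Set $x:=x^0$, where $x^0=p+H\big(p+\frac Pn\sum_ea_e\big)$.

**Step 2. Structural analysis.**

(i) Find an element $e$ that maximizes $\mu_e(x)$.

(ii) If $P\mu_e(x)\le4N$, go to Step 4.

**Step 3. Update.**

(i) Set $z:=x^0+P\,Ha_e$ and $x:=(Lx+z)/(L+1)$.

(ii) Go to Step 2.

**Step 4. Scaling.** Compute $u_l=K(x)^{-1}f_l$ and return $\hat x=\alpha x$, where

$$
\alpha=\max\Big\{1,\ \max_l\max_D\sigma(\varepsilon(u_l)),\ \max_l\max_D|u_l|/\bar u\Big\}.
$$

## 4 Global weight estimate

Assumption 3 holds throughout this section. We first show that the iterates stay light and regular, and that the algorithm stops. We then bound the strains of the last iterate.

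**Lemma 5.** Every iterate $x$ is positive and $2A$-regular, and satisfies

$$
x\ge p,\qquad K(x-p)\succeq\lambda M(x-p),\qquad W(x)\le7\gamma P,\qquad x^0\le x\le Lx^0 .
$$

The design $z$ of Step 3 also lies between $x^0$ and $Lx^0$.

*Proof.* By induction, $x=p+Hy$ with $y\ge p+\frac Pn\sum_ea_e$ and $W(y)\le3P$. Hence $Hy\le x\le2Hy$. Lemma 3 now gives every claim except the upper bounds by $Lx^0$.

On each element, $PHa_e$ has weight at most $2\gamma P$, while $x^0$ has weight at least $P/n$. Thus $z\le Lx^0$. The iterates are convex combinations of $x^0$ and such designs $z$. ∎

**Proposition 1.** Step 3 is executed at most $L\log L$ times.

*Proof.* In Step 3, put $K=K(x)$ and $K'=K+K(z)/L$. By Lemma 5, $0\preceq K(z)\preceq LK$. Since $(1+t)^{-1}\le1-t/2$ on $[0,1]$,

$$
K'^{-1}\preceq K^{-1}-\frac1{2L}K^{-1}K(z)K^{-1}.
$$

For positive definite matrices, $\log\det B'\le\log\det B+\operatorname{tr}(B^{-1}(B'-B))$. Consequently

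$$
\log\det(F_Q^\top K'^{-1}F_Q)\le\log\det(F_Q^\top K^{-1}F_Q)-\frac1{2L}\operatorname{tr}(K(z)R_Q).
$$

The new iterate $x_+$ has stiffness matrix $K'/(1+1/L)$. Using $z\ge Pa_e$ and $P\mu_e(x)>4N$, we obtain

$$
\Psi(x_+)\le\Psi(x)+\frac NL-\frac{P\mu_e(x)}{2L}<\Psi(x)-\frac NL .
$$

On the other hand, $x\le Lx^0$ gives $\Psi(x)\ge\Psi(x^0)-N\log L$ for every iterate. ∎

The next lemma is an inequality of Caccioppoli type. Its constants do not depend on $\theta$.

**Lemma 6.** Let $x$ be an iterate and $Q$ a cell. Let $g\in\mathbb R^q$ satisfy $g^\top w=0$ for all $w\in V$ that vanish outside $Q^+$. Then $v=K(x)^{-1}g$ satisfies

$$
E(v;B_Q)\le C\,g^\top R_Q\,g+C\,\theta^2A\,E(v;Q^\sharp).
$$

*Proof.* Split $v=v_1+v_2$, with $v_1=R_Qg$. From the definition of $R_Q$,

$$
E(v_1;D)=g^\top R_Q\,g,\qquad F_Q^\top v_2=0.\tag{10}
$$

Let $\eta$ be a $C/r_Q$-Lipschitz function with values in $[0,1]$, equal to 1 on $3Q$ and to 0 outside $4Q$. Put $\eta_e=\max_e\eta$. The field $w=\mathcal I(\eta^2v_2)$ belongs to $V$ and vanishes outside $Q^+$. Therefore

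$$
\int_Dx\,\varepsilon(v)\cdot\varepsilon(w)=0.\tag{11}
$$

On an element $e$ we have $w=\eta_e^2v_2+\mathcal I((\eta^2-\eta_e^2)v_2)$ and $|\eta^2-\eta_e^2|\le C\eta_e\operatorname{diam}(e)/r_Q$. By shape regularity,

$$
|\varepsilon(w)-\eta_e^2\,\varepsilon(v_2)|\le C\,\eta_e\,r_Q^{-1}\max_e|v_2|\quad\text{on }e.\tag{12}
$$

Let $X^2=\sum_e\eta_e^2E(v;e)$. Insert (12) in (11), write $\varepsilon(v_2)=\varepsilon(v)-\varepsilon(v_1)$, and use the Cauchy–Schwarz inequality. This gives

$$
X\le E(v_1;D)^{1/2}+\frac C{r_Q}\Big(\sum_{e\subset Q^+}x(e)\max_e|v_2|^2\Big)^{1/2}.
$$

By Lemmas 2 and 5, the last term is at most

$$
C\theta\sqrt A\;E(v_2;Q^\sharp)^{1/2}\le C\theta\sqrt A\,\big(E(v;Q^\sharp)^{1/2}+E(v_1;D)^{1/2}\big).
$$

The result follows from (10), $\theta^2A\le1$ and $E(v;B_Q)\le X^2$. ∎

We can now prove the central estimate. It covers at once every load that $p$ can carry plastically.

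**Theorem 1.** Under Assumptions 1–3, let $p$ be any nonzero design and let $x$ be the iterate that enters Step 4. If a load $f$ satisfies

$$
|f^\top v|\le\int_Dp\,|\varepsilon(v)|\qquad\text{for all }v\in V,\tag{13}
$$

then $u=K(x)^{-1}f$ satisfies

$$
\max_D|\varepsilon(u)|+\max_D|u|\le C\,\gamma^{d/4}J^{1+d/4}.
$$

*Proof.* Fix an element $e_0$, a point $\xi_0\in e_0$ and a tensor $\tau$ with $|\tau|=1$. Define $g$ by $g^\top w=\tau\cdot\varepsilon(w|_{e_0})(\xi_0)$, and put $v=K(x)^{-1}g$.

Strains are polynomials of bounded degree on $e_0$, so $gg^\top\preceq CK(a_{e_0})$. The stopping test, (8) and Lemma 4 give

$$
\sum_Q\omega_Q\,g^\top R_Q\,g\le C\mu_{e_0}(x)\le CN/P\le C\theta^{-d}J.\tag{14}
$$

*(i) A partition of the mesh.* Call a cell $Q$ *far* if $\xi_0\notin4b_1Q$. Assign each element $e$ to the first far cell in the sequence $S_0(e),\dots,S_{j(e)}(e)$. If there is none, assign it to $S_{j(e)}(e)$. Let $\mathcal Q$ be the set of cells used, and let $U_Q\subset B_Q$ be the union of the elements assigned to $Q$. Put $E_Q=E(v;U_Q)$.

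A cell of $\mathcal Q$ is not far, or has a parent that is not far, or has level 0. In each case

$$
|c_Q-\xi_0|\le Cr_Q.\tag{15}
$$

Thus $\mathcal Q$ has at most $C$ cells of each level, and at most $CJ$ cells in all.

*(ii) Neighboring cells are comparable.* Let $Q,Q'\in\mathcal Q$, with $Q$ far, and suppose that there is a point $\xi\in U_{Q'}\cap Q^\sharp$. Since $Q$ is far, (15) gives

$$
c\,r_Q\le|\xi-\xi_0|\le C\min\{r_Q,r_{Q'}\}.
$$

Hence $r_Q\le Cr_{Q'}$. For the reverse inequality there are two cases. If $Q'$ is far, then $r_{Q'}\le C|\xi-\xi_0|\le Cr_Q$. If $Q'$ is not far, then $\xi$ lies in an element of diameter greater than $r_{Q'}/2$. That element meets $Q^\sharp$, so (3) again gives $r_{Q'}\le Cr_Q$.

By (15) and Lemma 4, it follows that $\omega_Q\le C\omega_{Q'}$. It also follows that each $Q'$ is related in this way to at most $C$ cells $Q$. Therefore

$$
\sum_{Q\in\mathcal Q\text{ far}}\omega_Q\,E(v;Q^\sharp)\le C\sum_{Q\in\mathcal Q}\omega_QE_Q.\tag{16}
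$$

*(iii) The weighted energy.* If $Q$ is far, then $e_0$ is not one of the elements of $Q^+$, and Lemma 6 applies.

If $Q\in\mathcal Q$ is not far, then every element $e$ of $U_Q$ has $j(e)$ equal to the level of $Q$. Its nodal values are thus test loads of $Q$. By (10), $v=R_Qg$ on $U_Q$, and so $E_Q\le g^\top R_Qg$.

Summing over $\mathcal Q$ and using (14) and (16),

$$
\sum_{Q\in\mathcal Q}\omega_QE_Q\le C\theta^{-d}J+C_1\theta^2A\sum_{Q\in\mathcal Q}\omega_QE_Q,
$$

where $C_1$ is independent of $\theta$. We fix $c_0=\min\{1/4,\,1/(2C_1)\}$. The last term can then be absorbed in the left side. By the choice of $\theta$, we also have $\theta^{-d}\le CA^{d/2}$. Hence

$$
\sum_{Q\in\mathcal Q}\omega_QE_Q\le CA^{d/2}J.
$$

*(iv) Strain and displacement.* We have $p\le x$ and $p(U_Q)\le\omega_Q$. By (13) and two applications of the Cauchy–Schwarz inequality,

$$
|g^\top u|=|f^\top v|\le\sum_{Q\in\mathcal Q}(\omega_QE_Q)^{1/2}\le\Big(CJ\sum_{Q\in\mathcal Q}\omega_QE_Q\Big)^{1/2}\le CA^{d/4}J .
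$$

Since $e_0$, $\xi_0$ and $\tau$ are arbitrary, (9) gives the strain bound. Finally, Lemma 1 with $j=0$, together with (7) and (5), gives $\max_D|u|\le C\max_D|\varepsilon(u)|$. ∎

**Theorem 2.** Under Assumptions 1–3, let $p$ be a nonzero plastic design. The algorithm stops after at most $(1+2\gamma n)\log(1+2\gamma n)$ updates. Its output is feasible for (1), and

$$
W(\hat x)\le C\,(1+1/\bar u)\,(\gamma J)^{1+d/4}\,W(p).
$$

In particular, if $W(p)\le2W_{\rm pl}$, then

$$
W_{\rm pl}\le W^*\le W(\hat x)\le C\,(1+1/\bar u)\,(\gamma J)^{1+d/4}\,W_{\rm pl}.
$$

*Proof.* The number of updates is given by Proposition 1. Multiplying $x$ by $\alpha$ divides strains and displacements by $\alpha$, so $\hat x$ satisfies their bounds. Lemma 5 and $\alpha\ge1$ give $\hat x>0$, $\hat x\ge p\ge x^-$ and

$$
K(\hat x)-\lambda M(\hat x)\succeq\alpha\,\big(K(p)-\lambda M(p)\big)\succeq\lambda M_0 .
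$$

By (6), each $f_l/C$ satisfies (13). Theorem 1 then gives $\alpha\le C(1+1/\bar u)\gamma^{d/4}J^{1+d/4}$. Since $W(x)\le7\gamma P$, the weight bound follows. ∎

The bound $W_{\rm pl}\le W^*$ remains valid if elements may vanish and are then exempt from the stress constraints. The guarantee therefore also holds against the singular topologies discussed in [4, 6].

## 5 Implementation details

### 5.1 The growth factor

The lightest choice of each $z_e$ solves a linear semidefinite program. The following explicit choice shows that $\gamma$ need not grow under mesh refinement.

**Proposition 2.** Suppose that a design $x^\circ$ satisfies $K(x^\circ)-\lambda M(x^\circ)\succeq M(1)$. Then Assumption 3 holds with

$$
\gamma\le2+C\lambda(1+\lambda)^{d/2}\,W(x^\circ).
$$

*Proof.* Fix an integer $j\ge0$. If $j(e)\ge j$, Lemma 1 and (7) give

$$
\langle|v|^2\rangle_e\le C\,2^{jd}\int_D|v|^2+C\,2^{-j}\sum_{i=j}^{j(e)}2^{-i}\langle|\varepsilon(v)|^2\rangle_{S_i(e)^*}.
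$$

If $j(e)<j$, then $|e|\ge c\,2^{-jd}$, and the inequality holds with an empty sum. Thus there are designs $y_e$ with

$$
\lambda M(a_e)\preceq K(y_e)+\beta M(1),\qquad W(y_e)\le C\lambda4^{-j},\qquad\beta=C\lambda2^{jd}.
$$

Take the smallest $j$ for which the bound on $W(y_e)$ is at most $1/2$. Then $\beta\le C\lambda(1+\lambda)^{d/2}$.

Let $Y$ be the linear operator with $Ya_e=y_e$, and put $y=\sum_{i\ge0}Y^ia_e$. Then $y=a_e+Yy$ and $W(y)\le2$. Hence

$$
\lambda M(y)\preceq K(Yy)+2\beta M(1)\preceq K(y)+2\beta M(1).
$$

The design $z_e=y+2\beta x^\circ$ has the required properties. ∎

Suppose that a design $\bar x\ge1$ has fundamental eigenvalue $\bar\lambda>\lambda$ as a continuous body. Then $x^\circ=\bar x/(\bar\lambda-\lambda)$ is admissible on every mesh on whose elements $\bar x$ is constant. This is the uniform strict feasibility mentioned in the Introduction. If $\lambda$ is below the fundamental eigenvalue of the uniform body, then $\bar x=1$ serves for all meshes.

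### 5.2 Cost and parameters

There are at most $nJ$ cells. Each iteration requires one Cholesky factorization of $K(x)$, which has the sparsity of an ordinary structural analysis. It also requires at most $CnJ(\gamma J)^{d/2}$ pairs of triangular solves, and one inversion of order $m_Q$ for each cell. Once $p$ and the $z_e$ are known, the number of arithmetic operations is polynomial in $n$, $J$, $\gamma$ and $k$. The actual loads appear only in the plastic problem and in Step 4.

The value of $c_0$ need not be known. Termination and feasibility hold for every $\theta=2^{-\nu}$, and the test loads do not change for $\nu\ge J$. One may therefore try $\nu=1,\dots,J$ and keep the lightest output.

## 6 More general constraints and structures

Live loads often vary independently, which produces exponentially many combinations. Theorem 1 handles them without enumeration.

**Corollary 1.** Under Assumptions 1–3, impose the stress and displacement bounds of (1) for all loads $\sum_lt_lf_l$ with $|t_l|\le1$. Add, if desired, compliance bounds $f_l^\top K(x)^{-1}f_l\le\kappa_l$. Theorem 2 remains valid if the inequality in (6) is replaced by $\sum_l\sigma(s_l)\le6p$ and the constraints $\kappa_lK(p)\succeq f_lf_l^\top$ are added to Definition 1.

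*Proof.* Let $x$ be feasible. At a given point, expand the strains $\varepsilon(u_l)$ in a $\sigma$-orthonormal basis, which has at most six members. For each coordinate, a choice of signs $t_l$ shows that its absolute values, summed over $l$, total at most 1. Hence $\sum_l\sigma(x\varepsilon(u_l))\le6x$, and the modified plastic problem is a relaxation.

Conversely, for a modified plastic design, every combination of the loads satisfies (13) after division by a constant. Theorem 1 applies as before. The compliance bounds persist because $\hat x\ge p$. In Step 4 the maxima over $l$ may be replaced by sums over $l$; by the same coordinate argument, this loses a factor of at most 6. ∎

**Corollary 2.** Consider a truss of one material whose bars are the edges of a simplicial mesh satisfying Assumption 1, with the joints on $\Gamma$ fixed. Impose only lower bounds on the sections and a common limit on the absolute stress, for any number of load cases. One linear program and $O(n\log n)$ iterations give a feasible truss of at most $CJ^{1+d/4}$ times the minimum volume, provided that minimum is positive.

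*Proof.* Normalize Young's modulus and the stress limit to 1. On each simplex, let $|\tau|^2$ be the mean of the squared axial strains along its edges. Shape regularity gives Assumption 2, with $\sigma=|\cdot|$. Then $K(x)$ is the stiffness matrix of the truss obtained by dividing each volume $x(e)$ equally among the edges of $e$. Each bar strain is at most $\sqrt6\,|\varepsilon|$.

Solve the linear program of plastic truss design with the given lower bounds. Its value does not exceed the elastic minimum. Let $p(e)$ be the total volume that it gives to the edges of $e$. Then $W(p)$ is at most $C$ times that value, and each load divided by $\sqrt6$ satisfies (13).

Apply Theorem 1 with $\lambda=0$ and $\gamma=1$, and scale the result by a factor between 6 and $CJ^{1+d/4}$ to meet the stress limit. Since $x\ge p$, the lower bounds also hold. ∎

## 7 Applications in structural optimization

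### 7.1 The L-shaped sheet

The L-shaped sheet of [10] uses four node elements and the von Mises criterion in plane stress. Refine its rectangular mesh uniformly, keep $\bar u$ and $\lambda$ fixed, and suppose that the strict feasibility of Section 5.1 holds. Then Theorem 2 gives

$$
W(\hat x)=O(\log^{3/2}n)\;W^*,
$$

uniformly over all finite families of loads. The reentrant corner needs no special treatment, since the proof assumes no regularity of the elastic solution.

A feasible descent method never increases the weight. If it is started from $\hat x$, or from a nearby interior point, all its iterates inherit this guarantee.

### 7.2 A square sheet with many load cases

We now show that the factor in Theorem 2 cannot be a constant. The proof uses trace duality, as in estimates of projection constants. It also uses a cancellation property of the symmetric gradient of the kind studied in [15].

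**Theorem 3.** Let $D=(0,1)^d$ be divided into $n$ cubes of side $\delta=2^{-m}$, $m\ge7$. Take $x^-=0$, $\lambda=0$ and $\bar u=\infty$. There are $k\le Cn$ loads for which

$$
W_{\rm pl}\le C,\qquad W^*\ge c\log n .
$$

*Proof.* We first construct a linear map $\Phi:V\to V$ with

$$
\max_D|\varepsilon(\Phi v)|\le C\int_D|\varepsilon(v)|,\qquad\operatorname{tr}\Phi\ge c\,m.\tag{17}
$$

Fix two Lipschitz functions $\chi,\psi:\mathbb R^d\to[0,1]$. The function $\chi$ equals 1 on $[3/8,5/8]^d$ and vanishes outside $(1/4,3/4)^d$. The function $\psi$ equals 1 for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$.

For $v\in V$, let $w=\mathcal I(\chi v)$, extended by zero to the infinite mesh. The computation that gave (12), together with (5), shows that $\int|\varepsilon(w)|\le C\int_D|\varepsilon(v)|$. For each of the $m-6$ dyadic numbers $r\in[16\delta,1/8]$, put

$$
w_r=\delta^d\sum_{\zeta\in\delta\mathbb Z^d}\psi(\zeta/r)\,w(\cdot-\zeta),\qquad\Phi v=\sum_rw_r .
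$$

Each $w_r$ is supported in $[1/8,7/8]^d$, so it belongs to $V$. In the nodal basis, the diagonal entries of $\Phi$ at a node $\zeta$ equal $(m-6)\delta^d\chi(\zeta)$. This gives the trace bound in (17).

Let $\xi$ be a point of an element $e$, and let $\xi',\xi''$ be vertices of $e$. Then

$$
w_r(\xi')-w_r(\xi'')=\delta^d\sum_\zeta\Big[\psi\Big(\frac{\xi'-\zeta}r\Big)-\psi\Big(\frac{\xi''-\zeta}r\Big)\Big]w(\zeta).
$$

The bracket is at most $C\delta/r$ in absolute value. It vanishes unless $3r/8\le|\zeta-\xi|\le9r/8$. The elements that contain such nodes $\zeta$ lie in the annulus $G_r=\{r/8<|\cdot-\xi|<2r\}$. Therefore

$$
|\varepsilon(w_r)(\xi)|\le\frac Cr\int_{G_r}|w| .
$$

This estimate holds for every finite element field $w$ on the infinite mesh. Subtracting a rigid motion from $w$ changes $w_r$ by a rigid motion, and so leaves the left side unchanged. By (4),

$$
|\varepsilon(w_r)(\xi)|\le C\int_{G_r}|\varepsilon(w)| .
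$$

The annuli have bounded overlap, and summing over $r$ proves (17).

We now define the loads. Let $l=(\xi,\tau)$ run over the $2^d$ Gauss points $\xi$ of each element and over an orthonormal basis of symmetric tensors $\tau$. Put

$$
g_l^\top v=\tau\cdot\varepsilon(v)(\xi),\qquad f_l=\Phi^\top g_l .
$$

By (17), $|f_l^\top v|\le C\int_D|\varepsilon(v)|$. The Hahn–Banach theorem gives a tensor field, bounded by $C$, that is in equilibrium with $f_l$. Its elementwise $L^2$ projection on $\Sigma$ is still in equilibrium with $f_l$ and is bounded by a constant. Thus a constant $p$ satisfies (6), and $W_{\rm pl}\le C$.

Let $x$ be feasible for (1). The Gauss rule integrates the strain energy exactly, so $K(x)=\sum_l\pi_l\,g_lg_l^\top$, where $\pi_l=2^{-d}x(e)$ for the element $e$ that contains the Gauss point. Hence

$$
c\,m\le\operatorname{tr}\big(K(x)^{-1}\Phi^\top K(x)\big)=\sum_l\pi_l\,g_l^\top K(x)^{-1}f_l=\sum_l\pi_l\,g_l^\top u_l\le C\,W(x).
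$$

The last inequality uses the stress constraints. Since $n=2^{dm}$, the proof is complete. ∎

## 8 Conclusions

Under Assumptions 1–3, and with $\gamma$ and $\bar u$ fixed, the nonconvex problem (1) can be solved within a factor $O(J^{1+d/4})$ of its global minimum, for any number of load cases. The method needs a linear semidefinite program and polynomially many structural analyses. For square sheets on uniform meshes with stress constraints alone, the worst ratio between the elastic and plastic minima lies between $c\log n$ and $C\log^{3/2}n$.

The exact order of this ratio remains open. Theorem 3 limits what the plastic bound can certify, and is not a computational hardness result. We have not treated upper thickness bounds, design dependent loads or the three dimensional von Mises criterion, which is only a seminorm. We have not estimated the constants or carried out numerical tests.
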